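\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\D{\mathcal{D}}
\def\En{\mathcal{E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Advance information and controllability]
{Advance information needed for the controllability of finite-dimensional impulsive neutral equations driven by fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
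We consider an impulsive neutral equation with infinite delay in $\R^n$, with control matrix $B$ and additive fractional noise of Hurst parameter $H>\frac12$. We ask how many bits about the future noise a controller needs in order to come within $\eps$ of a target with bounded mean energy. For a controllable linear part, small pathwise Lipschitz delay terms, bounded Lipschitz impulses and a bounded noise coefficient, $(n-\rank B)\log_2(1/\eps)+O(1)$ bits suffice. No encoding does better if the noise coefficient is Lipschitz at the final time, the noise and control directions span $\R^n$ at that time, and the neutral term gives weight $O(r^\gamma)$, $\gamma>H-\frac12$, to the last $r$ time units. For controllable linear equations with analytic memory kernels and a constant noise coefficient, we determine the whole trade-off between energy, accuracy and information, up to a bounded number of bits. Finally, the exponent $H-\frac12$ cannot be lowered: in the plane, arbitrarily small neutral terms produce every coefficient in $[0,1]$ in front of $\log_2(1/\eps)$.

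\medskip
\noindent\textbf{AMS Subject Classification:} 93B05, 60G22, 34K40, 94A17.

\section{Introduction}

A system is controllable if some input carries it from its initial state to a prescribed final state. In the presence of noise, this property depends on what the controller is allowed to know. In this paper we measure the knowledge required for equations of the form
\begin{equation}\label{eq1}
\begin{split}
d[x(t)-g(t,x_t)]&=[Ax(t)+f(t,x_t)+Bu(t)]\,dt+\sigma(t)\,dB^H(t),\quad t\in[0,T],\\
\Delta x|_{t=t_k}&=I_k(x(t_k^-)),\quad k=1,\dots,m,\\
x(t)&=\varphi(t),\quad t\le0.
\end{split}
\end{equation}
The state lies in $X=\R^n$. The control $u$ and the standard fractional Brownian motion $B^H$, $\frac12<H<1$, take values in Euclidean spaces $U$ and $Y$. We write $x_t(\theta)=x(t+\theta)$, $\theta\le0$, for the history. The impulse times satisfy $0<t_1<\dots<t_m<T$. The initial history $\varphi$ and the target $x_1$ are deterministic, and $f,g$ act path by path.

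Lakhel \cite[Theorem 3.4]{lak} gives a smallness condition for the exact controllability of \eqref{eq1}. His theorem is stated in a Hilbert space. Its proof, however, uses a compact semigroup together with a surjective controllability operator $W$, and these can coexist only in finite dimension \cite{trig,ho}. We therefore work in $\R^n$. The control in \cite{lak} is $W^{-1}$ applied to a vector that contains $\int_0^Te^{(T-s)A}\sigma(s)\,dB^H(s)$. Thus the controller must know, at time $0$, a list of $n$ real numbers that depend on the whole noise path. Transmitting them with accuracy $\eps$ takes about $n\log_2(1/\eps)$ bits. We determine how far this requirement can be reduced.

Controls that know nothing of the future have been studied for Brownian systems in \cite{wyyy}, and for a scalar terminal constraint in \cite{bsv}. Recently, L\"u and Wang \cite{lw} converted anticipating controls into adapted ones by means of a second control in the diffusion term. No such control is present in \eqref{eq1}. In mathematical finance, the value of advance knowledge is expressed through Shannon information \cite{ais,adi}. In control theory, the rate--cost bounds of \cite{kh,ack} concern information about the present state, which our controller receives for free. The closest model we know is that of Martins, Dahleh and Doyle \cite{mdd}. They bound the improvement in Bode's integral, in discrete time, when a preview of the disturbance passes through a channel of finite capacity.

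To our knowledge, the amount of advance information needed to meet a terminal constraint has not been determined before. We obtain three results. Logarithms are to base $2$, and $\rho=\rank B$.
\begin{enumerate}
\item For bounded $\sigma$, and under a smallness condition weaker than that of \cite{lak}, the coefficient $n$ can be lowered to $n-\rho$. Under the additional conditions $(\mathcal H.5)$ on $\sigma$ and $g$, it cannot be lowered further by any encoding (Theorem \ref{th1}).
\item For controllable linear equations with analytic memory kernels and constant $\sigma$, the number of bits needed at a sufficiently large energy $\En$ is
\[
\sum_{a:\ i_a>j_a}\log^+\frac{\En^{-\theta_a}}{\eps}+O(1),\qquad
\theta_a=\frac{H+j_a}{2(i_a-j_a)+1-2H},
\]
uniformly in $\En$ and $\eps$ (Theorem \ref{th2}). Here $i_a$ and $j_a$ are the orders at which the control and the noise first act on the $a$-th coordinate, in a suitable basis.
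\item Without the condition on $g$, the coefficient need not be an integer. In the plane it can be any number in $[0,1]$ (Theorem \ref{th3}).
\end{enumerate}
All the lower bounds come from one inequality, Proposition \ref{key}, which adds up the information used at each dyadic distance from $T$.

Section 2 gathers the facts we need about fractional noise, information and subspaces. Section 3 contains the inequality and the first two theorems. Section 4 treats a truncated heat equation with memory and constructs the planar examples.

\section{Preliminaries}

We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$ and $\|\cdot\|_\infty$ for the supremum norm on $[0,T]$. Constants $C$ may depend on the system, on $\varphi$ and on $x_1$. They never depend on $\eps$, on $\En$ or on the strategy of the controller. Once $\tau\in(0,T]$ is chosen, we put
\[
r_k=2^{-k}\tau,\qquad s_k=T-r_k\qquad(k\ge0).
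\]

Let $\beta$ be the Brownian motion in the Volterra representation of $B^H$. Both processes generate the same completed filtration $(\F_t)$. For bounded measurable $z:[0,T]\to Y$ one has \cite[Chapter 5]{nualart}
\begin{equation}\label{rep}
\int_0^T\langle z(T-s),dB^H(s)\rangle=\int_0^T\langle\kappa(s),d\beta(s)\rangle,
\end{equation}
where, with a constant $c_H>0$,
\[
\kappa(s)=c_H\int_s^Tz(T-v)\,(v/s)^{H-\frac12}(v-s)^{H-\frac32}\,dv .
\]
We call $Z(r)=\int_{T-r}^T\langle\kappa,d\beta\rangle$ the \emph{tail} associated with $z$. The integral \eqref{rep} differs from $Z(r)$ by an $\F_{T-r}$-measurable variable.

We call bounded measurable functions $z_1,\dots,z_d$ a \emph{regular family of orders} $j_1,\dots,j_d\in\{0,1,\dots\}$ if $z_a(t)=t^{j_a}(b_a+O(t))$ as $t\to0$ and the monomials $t^{j_a}b_a$ are linearly independent.

\begin{lemma}\label{cov}
Let $Z_1,\dots,Z_d$ be the tails of a regular family. Put $\alpha_a=H+j_a$ and $\Delta=\operatorname{diag}(2^{-\alpha_a})$. Then the vector $(r^{-\alpha_a}Z_a(r))_a$ has covariance $V+O(r)$, where $V$ and $V-\Delta V\Delta$ are positive definite. In particular, $\|Z_a(r)\|_2\le Cr^{\alpha_a}$.
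\end{lemma}

\begin{proof}
For $s=T-t$ and $s\le v\le T$ we have $(v/s)^{H-1/2}=1+O(t)$. Hence $\kappa_a(T-t)=t^{\alpha_a-1/2}(c_ab_a+O(t))$, where $c_a=c_H\int_0^1(1-y)^{j_a}y^{H-3/2}dy>0$. By It\^o's isometry and scaling, the covariance is $V+O(r)$, with $V$ the Gram matrix of the functions $c_at^{\alpha_a-1/2}b_a$ in $L^2(0,1;Y)$. Their Gram matrix in $L^2(\frac12,1;Y)$ is $V-\Delta V\Delta$. These functions are linearly independent on every interval.
\end{proof}

For bounded measurable $\sigma$, the process $N(t)=\int_0^t\sigma\,dB^H$ satisfies $\|N(t)-N(s)\|_2\le C|t-s|^H$. Since $\sum_k2^{k/2-kH}<\infty$, dyadic chaining gives a continuous version with
\begin{equation}\label{max}
\Big\|\sup_{s\le v\le t}|N(v)-N(s)|\Big\|_2\le C(t-s)^H .
\end{equation}

Let $\D$ be the Banach space, under $\|\cdot\|_\infty$, of left-continuous functions $[0,T]\to X$ with right limits. Let $\D_\varphi$ consist of the $x\in\D$ with $x(0)=\varphi(0)$, extended by $\varphi$ to negative times. On deterministic histories, the phase space $\mathcal B_h$ of \cite{lak} has the norm $\int_{-\infty}^0h(t)\sup_{t\le s\le0}|\psi(s)|\,dt$, with $l=\int_{-\infty}^0h<\infty$. Consequently
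\begin{equation}\label{phase}
\|x_t-x'_t\|_{\mathcal B_h}\le l\sup_{0\le s\le t}|x(s)-x'(s)|\qquad(x,x'\in\D_\varphi).
\end{equation}

We denote mutual information by $\MI$ and Shannon entropy by $\Ent$. We use the chain rule, the data processing inequality and the following standard bounds \cite{ct,gray}. The first is Shannon's lower bound. The second follows by adding to $R$ an independent uniform variable on a lattice cell and using the maximal entropy of the Gaussian law.

\begin{lemma}\label{info}
\begin{itemize}
\item[(i)] If $\zeta$ is a nondegenerate Gaussian vector in $\R^d$ and $\E|\zeta-\zeta'|^2\le dD$, then $\MI(\zeta;\zeta')\ge\frac12\log\det\Cov\zeta-\frac d2\log D$.
\item[(ii)] If $R$ takes values in $\delta\Z^d$, then $\Ent(R)\le d\log^+(\|R\|_2/\delta)+C_d$.
\end{itemize}
\end{lemma}

The last fact is the Bruhat decomposition of $GL_n(\R)$, applied after refining both chains to complete flags.

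\begin{lemma}\label{flags}
Given two chains of subspaces of $\R^n$, there is a basis such that each subspace in either chain is spanned by the basis vectors that it contains.
\end{lemma}

\section{Controllability Results}

We first say what a solution is and what the controller may know.

\begin{definition}
Let $v\in\D$ with $v(0)=0$. A solution driven by $v$ is a function $x\in\D_\varphi$ such that, for $t\in[0,T]$,
\begin{equation}\label{sol}
\begin{split}
x(t)={}&\varphi(0)-g(0,\varphi)+g(t,x_t)+\int_0^t[Ax(s)+f(s,x_s)]\,ds\\
&+v(t)+\sum_{t_k<t}I_k(x(t_k)).
\end{split}
\end{equation}
The solution of \eqref{eq1} is the one driven by $v(t)=\int_0^tBu(s)\,ds+N(t)$.
\end{definition}

Variation of constants with $S(t)=e^{tA}$ turns \eqref{sol} into the mild formula of \cite{lak}. We allow jumps away from the $t_k$, because a neutral term can reproduce earlier jumps.

\begin{definition}
An \emph{advice} is a random variable $R$ with values in a standard Borel space, defined on the probability space of $\beta$ or on an extension of it. Let $\G_t$ be the completed $\sigma$-field generated by $\F_t$ and $R$. A pair $(R,u)$ is \emph{$(\En,\eps)$-admissible} if $u|_{[0,t]}\in L^2(0,t;U)$ is $\G_t$-measurable for every $t$, and
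\[
\E\int_0^T|u(t)|^2dt\le\En,\qquad\|x(T)-x_1\|_2\le\eps .
\]
Let $J(\En,\eps)$ be the infimum of $\MI(R;\beta)$ over all admissible pairs. Let $J^*(\En,\eps)$ be the infimum of $\Ent(R)$ over those in which $R$ takes countably many values. We set $\inf\emptyset=\infty$.
\end{definition}

Thus the controller observes the past noise and receives at time $0$ an arbitrary, possibly randomized, message about the whole path. Since $J\le J^*$, we prove lower bounds for $J$ and upper bounds for $J^*$. Throughout, $\En\ge1$ and $0<\eps\le1$.

Our lower bounds rest on the following inequality. Combining the chain rule with Shannon's lower bound is a familiar device in rate--cost theory \cite{kh}. Here it is applied on time intervals that shrink to $T$.

\begin{proposition}\label{key}
Let $Z_a$ and $\alpha_a$ be as in Lemma \ref{cov}, and fix $\tau\in(0,T]$. For an advice $R$ put
\[
e_a(r)=r^{-\alpha_a}\big\|Z_a(r)-\E[Z_a(r)\mid\G_{T-r}]\big\|_2 .
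\]
There is a constant $C$, independent of $R$, such that
\begin{equation}\label{key1}
\MI(R;\beta)\ge\sum_{a=1}^d\sum_{k\ge0}\big(\alpha_a-Ce_a(r_k)\big)^+-C .
\end{equation}
Suppose moreover that $r^{\alpha_a}e_a(r)\le C_0(\eps+\sqrt\En\,r^{\omega_a})$ for all $a$ and all $r\le\tau$, where $\omega_a>\alpha_a$. Then, with $C'$ independent of $R$, $\En$ and $\eps$,
\begin{equation}\label{key2}
\MI(R;\beta)\ge\sum_{a=1}^d\log^+\frac{\En^{-\theta_a}}{\eps}-C',\qquad
\theta_a=\frac{\alpha_a}{2(\omega_a-\alpha_a)} .
\end{equation}
\end{proposition}

\begin{proof}
Step 1: One scale. Fix a nonempty set $\mathcal A\subset\{1,\dots,d\}$, and restrict all vectors and matrices to the indices in $\mathcal A$. Put
\[
Y_k=(r_k^{-\alpha_a}Z_a(r_k))_a,\qquad \zeta_k=Y_k-\Delta Y_{k+1},\qquad \widehat Y_k=\E[Y_k\mid\G_{s_k}].
\]
The vector $\zeta_k$ depends only on the increments of $\beta$ on $[s_k,s_{k+1}]$, so it is independent of $Y_{k+1}$. By Lemma \ref{cov}, the covariance of $(\zeta_k,Y_k)$ converges to a positive definite matrix. For $k\ge k_0$ we can therefore write $\zeta_k=M_kY_k+\Sigma_k^{1/2}n_k$, where $n_k$ is standard Gaussian and independent of $Y_k$, and where $M_k$ and $\Sigma_k^{-1/2}$ are uniformly bounded. Hence
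\[
\big\|\Sigma_k^{-1/2}(\zeta_k-M_k\widehat Y_k)\big\|_2\le|\mathcal A|^{1/2}+C\sum_{a\in\mathcal A}e_a(r_k).
\]
Lemma \ref{info}(i) and data processing give
\[
\MI(\zeta_k;\widehat Y_k)\ge\frac12\log\frac{\det\Cov\zeta_k}{\det\Sigma_k}-C\sum_{a\in\mathcal A}e_a(r_k).
\]
The determinant of the joint covariance of $(\zeta_k,Y_k)$ equals both $\det\Cov Y_k\cdot\det\Sigma_k$ and $\det\Cov\zeta_k\cdot\det\Cov(\Delta Y_{k+1})$. So the first term on the right is
\[
\frac12\log\frac{\det\Cov Y_k}{\det\Cov(\Delta Y_{k+1})}=\sum_{a\in\mathcal A}\alpha_a+O(r_k).
\]
There are finitely many sets $\mathcal A$, so $k_0$ and $C$ can be taken independent of $\mathcal A$.

Step 2: Summation. Let $\beta^k$ be the path of $\beta$ up to $s_k$, and let $\delta\beta^k$ be its increment process on $[s_k,s_{k+1}]$. These are independent, so the chain rule gives
\[
\MI(R;\beta)\ge\sum_k\MI(R;\delta\beta^k\mid\beta^k)=\sum_k\MI\big((R,\beta^k);\delta\beta^k\big).
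\]
Now $\widehat Y_k$ is a function of $(R,\beta^k)$, and $\zeta_k$ is a function of $\delta\beta^k$. Apply Step 1 with $\mathcal A=\{a:\alpha_a>Ce_a(r_k)\}$ whenever this set is nonempty. For $k\ge k_0$, the $k$-th term is then at least $\sum_a(\alpha_a-Ce_a(r_k))^+-Cr_k$. The $r_k$ are summable, and the indices $k<k_0$ contribute at most $k_0\sum_a\alpha_a$ to the sum in \eqref{key1}. This proves \eqref{key1}.

Step 3: Counting scales. Fix $a$ and consider the $k$ with $\eps\le r_k^{\alpha_a}\le\En^{-\theta_a}$. There are at least $\alpha_a^{-1}\log^+(\En^{-\theta_a}/\eps)-C$ of them. On this range, $\eps r_k^{-\alpha_a}$ and $\sqrt\En\,r_k^{\omega_a-\alpha_a}$ are geometric progressions bounded by $1$, with fixed ratios different from $1$. Hence the sum of $e_a(r_k)$ over the range is bounded, and \eqref{key2} follows.
\end{proof}

We shall use the following conditions.

\begin{itemize}
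\item[$(\mathcal H.1)$] For $x\in\D_\varphi$, the function $t\mapsto g(t,x_t)$ lies in $\D$, and $t\mapsto f(t,x_t)$ is bounded and measurable. There are constants $L_f$ and $L_g<1$ such that, for $x,x'\in\D_\varphi$,
\begin{align*}
|f(t,x_t)-f(t,x'_t)|&\le L_f\sup_{s\le t}|x(s)-x'(s)|,\\
|g(t,x_t)-g(t,x'_t)|&\le L_g\sup_{s\le t}|x(s)-x'(s)|.
\end{align*}
\item[$(\mathcal H.2)$] The maps $I_k$ are bounded and Lipschitz.
\item[$(\mathcal H.3)$] The function $\sigma$ is bounded and measurable.
\item[$(\mathcal H.4)$] The operator $Wu=\int_0^TS(T-s)Bu(s)\,ds$ has a linear right inverse $W^{-1}:X\to L^2(0,T;U)$, and
\[
(1+\|\Gamma\|)(L_g+L')<1 .
\]
Here $\Gamma:X\to\D$ is given by $(\Gamma\eta)(t)=\int_0^tS(t-s)B(W^{-1}\eta)(s)\,ds$, and $L'$ is the Lipschitz constant on $\D_\varphi$ of $x\mapsto\int_0^\cdot S(\cdot-s)[Ag(s,x_s)+f(s,x_s)]\,ds$.
\item[$(\mathcal H.5)$] We have $\sigma(t)=\sigma(T)+O(T-t)$ and $\Ran B+\Ran\sigma(T)=X$. There is $\gamma\in(H-\frac12,1]$ such that
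\[
|g(T,x_T)-g(T,x'_T)|\le Cr^\gamma\|x-x'\|_\infty
\]
whenever $x,x'\in\D_\varphi$ agree up to time $T-r$.
\end{itemize}

\begin{remark}
{\rm By \eqref{phase}, pathwise Lipschitz conditions on $\mathcal B_h$ give the inequalities in $(\mathcal H.1)$. The smallness condition of \cite{lak} implies $(\mathcal H.4)$. To see this, use the notation of that paper, write $b>\frac12$ for the exponent of its fractional power, and put
\[
Q=\Big(c_1^2+\frac{(M_{1-b}T^b)^2}{2b-1}\Big)M_g+MT^2M_f .
\]
As in the estimates there, we read $M_w$ as a bound for $|(W^{-1}\eta)(t)|^2/|\eta|^2$. Then $\|\Gamma\|^2\le MM_bM_wT^2$ and $(L_g+L')^2\le3l^2Q$. Condition (3.2) of \cite{lak} is $56\,l^2(1+8MM_bM_wT^2)Q<1$, so $(1+\|\Gamma\|)^2(L_g+L')^2<3/28$.

The condition on $g$ in $(\mathcal H.5)$ holds with $\gamma=1$ for finitely many positive point delays. It holds with $\gamma=\frac12$ when $g$ integrates a Lipschitz function of the past against a locally square integrable kernel.}
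\end{remark}

\begin{lemma}\label{wp}
Assume $(\mathcal H.1)$ and $(\mathcal H.2)$. Then \eqref{sol} has a unique solution $\Psi(v)$. The map $\Psi$ is Lipschitz for $\|\cdot\|_\infty$, and $\Psi(v)|_{[0,t]}$ depends only on $v|_{[0,t]}$. If $\Psi_0$ is the solution map without impulses, then $\Psi-\Psi_0$ is bounded. Finally, if $v=v'$ on $[0,T-r]$ with $r<T-t_m$, then $x=\Psi(v)$ and $x'=\Psi(v')$ satisfy
\begin{equation}\label{last}
|(x-x')(t)-(v-v')(t)|\le|g(t,x_t)-g(t,x'_t)|+r(\|A\|+L_f)\|x-x'\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Without impulses, the right side of \eqref{sol} has Lipschitz constant at most $L_g+(\|A\|+L_f)/\lambda$ in $x$ for the norm $\sup_te^{-\lambda t}|x(t)|$, on every interval $[0,t]$. For large $\lambda$ it is a contraction, so $\Psi_0$ is well defined, Lipschitz and causal. With impulses, $x=\Psi_0(v+\sum_kI_k(x(t_k))1_{(t_k,T]})$. This determines $x(t_1),\dots,x(t_m)$ successively as Lipschitz functions of $v$, and gives the assertions on $\Psi$. Subtracting two copies of \eqref{sol} gives \eqref{last}.
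\end{proof}

Our first main result concerns the nonlinear equation.

\begin{theorem}\label{th1}
Assume $(\mathcal H.1)$--$(\mathcal H.3)$, and let $\rho=\rank B$.
\begin{itemize}
\item[(i)] If $(\mathcal H.4)$ holds, there is $\En_0$ such that $J^*(\En_0,\eps)\le(n-\rho)\log(1/\eps)+C$.
\item[(ii)] If $(\mathcal H.5)$ holds, then $J(\En,\eps)\ge(n-\rho)\log^+(\En^{-\theta}/\eps)-C$, where $\theta=H/(2\gamma+1-2H)$.
\end{itemize}
If both hold, then for each fixed $\En\ge\En_0$ both $J$ and $J^*$ equal $(n-\rho)\log(1/\eps)+O(1)$.
\end{theorem}

\begin{proof}
Write $\Phi(v)=\Psi(v)(T)$. Let $P$ be the orthogonal projection onto $\Ran B$, and let $X'=(\Ran B)^\perp$. Steps 1--3 prove (i), and Step 4 proves (ii).

Step 1: Controls without noise or impulses. Put
\[
(\mathcal Nx)(t)=S(t)(\varphi(0)-g(0,\varphi))+g(t,x_t)+\int_0^tS(t-s)[Ag(s,x_s)+f(s,x_s)]\,ds .
\]
For $\eta\in X'$, the map $x\mapsto\mathcal Nx+\Gamma(x_1+\eta-(\mathcal Nx)(T))$ is a contraction of $\D_\varphi$, by $(\mathcal H.4)$. This is the fixed point scheme of \cite{lak}. Its fixed point $x^\eta$ is Lipschitz in $\eta$, and so is the deterministic control $u^\eta=W^{-1}(x_1+\eta-(\mathcal Nx^\eta)(T))$. With $v^\eta=\int_0^\cdot Bu^\eta$ we have $\Psi_0(v^\eta)(T)=x_1+\eta$. Lemma \ref{wp} gives
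\begin{equation}\label{nom}
|\Phi(v^\eta+v)-x_1-\eta|\le C(1+\|v\|_\infty),
\end{equation}
uniformly in $\eta$.

Step 2: A feedback that fixes $Px(T)$. Since $(\Gamma\eta)(T)=\eta$, we have $\|\Gamma\|\ge1$, and so $L_g<\frac12$. Choose $\tau<T-t_m$ with $L:=L_g+\tau(\|A\|+L_f)<\frac12$, and put $\vartheta=L/(1-L)<1$. If $v=v'$ on $[0,s_0]$, then \eqref{last} gives $\|x-x'\|_\infty\le\|v-v'\|_\infty/(1-L)$, and therefore
\begin{equation}\label{near}
|\Phi(v)-\Phi(v')-(v-v')(T)|\le\vartheta\|v-v'\|_\infty .
\end{equation}
Put $N^k=N(\cdot\wedge s_k)$, $o_0=1+\|N^0\|_\infty$, and $o_k=\|N^k-N^{k-1}\|_\infty$ for $k\ge1$. By \eqref{max}, $\|o_k\|_2\le C2^{-kH}$. Hence $\Xi=\sum_ko_k$ lies in $L^2(\Omega)$.

Fix $\eta$. We define $c_0=0,c_1,c_2,\dots\in\Ran B$ inductively. Given $c_0,\dots,c_k$ and $c\in\Ran B$, let $w^{k,c}$ vanish on $[0,s_0]$, interpolate $c_0,\dots,c_k,c$ linearly at $s_0,\dots,s_{k+1}$, and stay constant afterwards. Set
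\[
\Lambda_k(c)=P\big(\Phi(v^\eta+N^k+w^{k,c})-x_1\big).
\]
By \eqref{near}, $\Lambda_k-\mathrm{id}$ is $\vartheta$-Lipschitz. So $\Lambda_k$ has a unique zero $c_{k+1}$, which depends continuously on $(\eta,N^k)$, and $|c_{k+1}-c_k|\le|\Lambda_k(c_k)|/(1-\vartheta)$. For $k\ge1$ we have $w^{k,c_k}=w^{k-1,c_k}$ and $\Lambda_{k-1}(c_k)=0$, so $|\Lambda_k(c_k)|\le Co_k$. For $k=0$ the same bound follows from \eqref{nom} and $P\eta=0$. Thus $|c_{k+1}-c_k|\le Co_k$.

Almost surely, the interpolants converge uniformly to a function $w^\eta$ such that
\begin{equation}\label{fb}
P\Phi(v^\eta+N+w^\eta)=Px_1,\qquad\|w^\eta\|_\infty\le C\Xi,\qquad\int_0^T|\dot w^\eta|^2dt\le C\sum_k2^ko_k^2 .
\end{equation}
These bounds do not depend on $\eta$. The last sum has finite mean because $H>\frac12$.

Let $c'_k$ be the sequence belonging to $\eta'$. Subtracting the defining equations and using \eqref{near}, we get
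\[
|c_{k+1}-c'_{k+1}|\le\vartheta\max_{i\le k+1}|c_i-c'_i|+C|\eta-\eta'| .
\]
It follows that $\|w^\eta-w^{\eta'}\|_\infty\le C|\eta-\eta'|$.

Step 3: The advice. The random map $\Theta(\eta)=\Phi(v^\eta+N+w^\eta)-x_1$ sends $X'$ into $X'$. It has a deterministic Lipschitz constant, and $|\Theta(\eta)-\eta|\le C\Xi$ by \eqref{nom} and \eqref{fb}. Brouwer's theorem, applied to $\mathrm{id}-\Theta$, gives a zero of $\Theta$ of norm at most $C\Xi$.

Identify $X'$ with $\R^{n-\rho}$, and let $\delta$ be a small fixed multiple of $\eps$. A point of $\delta\Z^{n-\rho}$ nearest to this zero satisfies $|\Theta|\le\eps$. Enumerate the lattice in order of nondecreasing norm, and let $R$ be the first point with $|\Theta(R)|\le\eps$. Then $R$ is measurable and $|R|\le C\Xi$. By Lemma \ref{info}(ii), $\Ent(R)\le(n-\rho)\log(1/\eps)+C$.

Take $u=u^R+B^+\dot w^R$, where $B^+$ is a linear right inverse of $B$ on its range. On $(s_k,s_{k+1})$ this control depends only on $R$ and $N^k$, and before $s_0$ only on $R$. Its mean energy is bounded independently of $\eps$, and $|x(T)-x_1|\le\eps$ almost surely. This proves (i).

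Step 4: The lower bound. Let $\xi_1,\dots,\xi_{n-\rho}$ be an orthonormal basis of $X'$. By $(\mathcal H.5)$, the vectors $\sigma(T)^*\xi_a$ are independent. So $z_a(t)=\sigma(T-t)^*\xi_a$ is a regular family with all orders $0$.

Let $(R,u)$ be admissible, with driving function $v$. Fix $\tau<T-t_m$. For $r\le\tau$ put $s=T-r$ and $\hat v=v(\cdot\wedge s)$. Then $\Phi(\hat v)$ is $\G_s$-measurable. By the Cauchy--Schwarz inequality and \eqref{max}, the $L^2(\Omega)$ norm of $\|v-\hat v\|_\infty$ is at most $C\sqrt{\En r}$. Hence \eqref{last} and $(\mathcal H.5)$ give
\[
\|x(T)-\Phi(\hat v)-(v(T)-v(s))\|_2\le C\sqrt\En\,r^{\gamma+1/2}.
\]
Since $B^*\xi_a=0$, the variable $\langle\xi_a,v(T)-v(s)\rangle$ differs from $Z_a(r)$ by an $\F_s$-measurable variable. Also $\|x(T)-x_1\|_2\le\eps$. So $Z_a(r)$ lies within $\eps+C\sqrt\En\,r^{\gamma+1/2}$ of a $\G_s$-measurable variable in $L^2(\Omega)$. Now apply \eqref{key2} with $\alpha_a=H$ and $\omega_a=\gamma+\frac12$.
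\end{proof}

In case (ii) with $\rho<n$, letting $\eps\to0$ shows that every exact control of finite mean energy uses an advice with $\MI(R;\beta)=\infty$.

For linear equations we can also treat degenerate noise and find the dependence on the energy. The impulses may still be nonlinear.

\begin{itemize}
\item[$(\mathcal H.6)$] The coefficient $\sigma$ is constant, and
\[
g(t,\psi)=\int_0^\infty G(r)\psi(-r)\,dr,\qquad f(t,\psi)=\int_0^\infty F(r)\psi(-r)\,dr,
\]
with matrix kernels that are real analytic on $[0,T]$. Without noise and impulses, every point of $X$ can be reached at time $T$.
\end{itemize}

The contraction in Step 1 shows that $(\mathcal H.4)$ implies the last requirement. Put $K(t)=A+G(t)+\int_0^tF(s)\,ds$, and let $\mathcal S$ solve
\begin{equation}\label{res}
\mathcal S(t)=\mathrm{Id}+\int_0^tK(t-s)\mathcal S(s)\,ds .
\end{equation}
Picard iteration on a convex complex neighbourhood of $[0,T]$ shows that $\mathcal S$ is analytic. By linearity,
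\begin{equation}\label{lin}
x(T)=\Psi_0(0)(T)+\sum_k\mathcal S(T-t_k)I_k(x(t_k))+\int_0^T\mathcal S(T-s)[Bu(s)\,ds+\sigma\,dB^H(s)].
\end{equation}
For $\xi\in X$, let $i(\xi)$ and $j(\xi)$ be the orders of vanishing at $t=0$ of $B^*\mathcal S(t)^*\xi$ and $\sigma^*\mathcal S(t)^*\xi$. Controllability and analyticity give $i(\xi)<\infty$ for $\xi\ne0$. Apply Lemma \ref{flags} to the chains
\[
V_i=\{\xi:i(\xi)\ge i\},\qquad V'_j=\{\xi:j(\xi)\ge j\}.
\]
We obtain a basis $\xi_1,\dots,\xi_n$, and we put $i_a=i(\xi_a)$, $j_a=j(\xi_a)$. The list of pairs $(i_a,j_a)$ is determined, up to order, by the numbers $\dim(V_i\cap V'_j)$.

\begin{theorem}\label{th2}
Assume $(\mathcal H.1)$, $(\mathcal H.2)$ and $(\mathcal H.6)$. Put
\[
\mathcal J(\En,\eps)=\sum_{a:\ i_a>j_a}\log^+\frac{\En^{-\theta_a}}{\eps},\qquad
\theta_a=\frac{H+j_a}{2(i_a-j_a)+1-2H}.
\]
There are constants $\En_0$ and $C$ such that, for all $\En\ge\En_0$ and $0<\eps\le1$,
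\[
\mathcal J(\En,\eps)-C\le J(\En,\eps)\le J^*(\En,\eps)\le\mathcal J(\En,\eps)+C .
\]
\end{theorem}

\begin{proof}
Put $y_a(t)=B^*\mathcal S(t)^*\xi_a$, $z_a(t)=\sigma^*\mathcal S(t)^*\xi_a$, $\omega_a=i_a+\frac12$ and $\alpha_a=H+j_a$. Let $Z_a$ be the tail associated with $z_a$. It vanishes if $j_a=\infty$. Call $a$ \emph{bad} if $i_a>j_a$. Since $\frac12<H<1$, we have $\omega_a>\alpha_a$ for bad $a$, and $\omega_a<\alpha_a$ for the others.

Step 1: Leading terms. Suppose that a linear combination of the leading coefficients of the $y_a$ with $i_a=i$ vanishes. The same combination of the $\xi_a$ then lies in $V_{i+1}$, which is spanned by other basis vectors. So the combination is trivial. Hence the leading monomials of the $y_a$ are linearly independent. In the same way, the $z_a$ with $j_a<\infty$ form a regular family.

Step 2: The lower bound. Let $(R,u)$ be admissible and $r\le\tau<T-t_m$. By \eqref{lin},
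\begin{equation}\label{coord}
\langle\xi_a,x(T)-x_1\rangle=\chi_a(r)+Z_a(r)+\int_{T-r}^T\langle y_a(T-s),u(s)\rangle\,ds,
\end{equation}
where $\chi_a(r)$ is $\G_{T-r}$-measurable. In $L^2(\Omega)$, the left side has norm at most $C\eps$ and the integral has norm at most $C\sqrt\En\,r^{\omega_a}$. Applying \eqref{key2} to the bad indices gives $J\ge\mathcal J-C$.

Step 3: Fast controls. By Step 1, the Gram matrix $Q(r)$ of the functions $r^{-\omega_a}y_a$ in $L^2(0,r;U)$ tends to a positive definite matrix as $r\to0$. Fix $\tau<T-t_m$ so that $Q(r)^{-1}$ is bounded for $r\le\tau$. Define
\[
\psi_{a,r}(s)=r^{-\omega_a}\sum_b(Q(r)^{-1})_{ab}\,r^{-\omega_b}y_b(T-s)\,1_{[T-r,T]}(s).
\]
Then
\[
\int_0^T\langle y_b(T-s),\psi_{a,r}(s)\rangle\,ds=\delta_{ab},\qquad\|\psi_{a,r}\|_{L^2}\le Cr^{-\omega_a}.
\]
For equations without memory, these rates go back to Seidman \cite{seid}.

Step 4: The upper bound. We cancel each noise increment after it has been observed, as in the scalar argument of \cite{bsv}, for as long as the energy allows. The advice describes the rest.

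Let $\En'\ge1$. For bad $a$, let $k_a$ be the least $k\ge0$ with $r_k^{\alpha_a}\le(\En')^{-\theta_a}$. Let $R_a$ be $Z_a(r_{k_a})$ rounded to $\delta\Z$, where $\delta$ is a small fixed multiple of $\eps$. For the other $a$, put $k_a=\infty$ and $R_a=0$. We take $u=0$ on $[0,s_0]$. Then $\chi_a(\tau)$ is a fixed square integrable $\F_{s_0}$-measurable variable. Set
\[
u=-\sum_a\Big[(\chi_a(\tau)+R_a)\,\psi_{a,\tau}+\sum_{k<k_a}\big(Z_a(r_k)-Z_a(r_{k+1})\big)\psi_{a,r_{k+1}}\Big].
\]
The $k$-th increment is known at time $s_{k+1}$, where the support of $\psi_{a,r_{k+1}}$ begins. So $u$ uses only the past noise and the advice $R=(R_a)_a$.

The $k$-th term has norm at most $Cr_k^{\alpha_a-\omega_a}$ in $L^2(\Omega\times[0,T])$, and it vanishes if $j_a=\infty$. If $a$ is not bad, these norms are summable. If $a$ is bad, then $r_k^{\alpha_a-\omega_a}<\sqrt{\En'}$ for $k<k_a$, so the geometric sum is at most $C\sqrt{\En'}$. Also $\|R_a\|_2\le C$. Thus the mean energy is at most $\En_0\En'$ for some constant $\En_0\ge1$, and we choose $\En'=\En/\En_0$.

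By \eqref{coord}, $\langle\xi_a,x(T)-x_1\rangle$ equals $Z_a(r_{k_a})-R_a$ for bad $a$, and $0$ for the others. Hence $|x(T)-x_1|\le C\delta\le\eps$. Finally, $\|R_a\|_2\le C\En^{-\theta_a}+\delta$ for bad $a$, and Lemma \ref{info}(ii) gives $\Ent(R)\le\mathcal J+C$.
\end{proof}

\section{Examples}

\subsection*{A truncated heat equation with memory}
Consider on $(0,\pi)$, with Dirichlet conditions, a linear analogue of the example in \cite{lak}:
\begin{align*}
\partial_t\Big[v(t,y)-a_1\int_0^\infty e^{-4r}v(t-r,y)\,dr\Big]={}&\partial_y^2v(t,y)+a_2\int_0^\infty e^{-4r}v(t-r,y)\,dr\\
&+c(y)u(t)+c(\pi-y)\dot B^H(t).
\end{align*}
The control and the noise are scalar, and their profiles are mirror images. Assume that $|a_1|<4$, that the initial history is bounded and continuous, and that the sine coefficients $c_1,\dots,c_n$ of $c$ are nonzero. Keep the first $n$ modes, and add any impulses satisfying $(\mathcal H.2)$. We obtain \eqref{eq1} with
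\[
A=\operatorname{diag}(\lambda_k),\quad\lambda_k=-k^2,\qquad B=(c_k)_k,\qquad\sigma=((-1)^{k+1}c_k)_k .
\]
The kernels are scalar, so differentiating \eqref{res} shows that $\mathcal S^{(i)}(0)$ is a monic polynomial of degree $i$ in $A$. Therefore
\[
V_i=\{B,\dots,A^{i-1}B\}^\perp,\qquad V'_j=\{\sigma,\dots,A^{j-1}\sigma\}^\perp .
\]
By Vandermonde's determinant, these spaces have dimensions $n-i$ and $n-j$ for $0\le i,j\le n$. In particular $(\mathcal H.6)$ holds.

We claim that $V_i\cap V'_{n-i}=\{0\}$ for $0<i<n$. Otherwise there are polynomials $p,q$, not both zero, with $\deg p<i$, $\deg q<n-i$ and $p(\lambda_k)=(-1)^kq(\lambda_k)$ for $k=1,\dots,n$. Since $\deg pq\le n-2$, its divided difference at these $n$ points vanishes:
\[
\sum_{k=1}^n\frac{(-1)^kq(\lambda_k)^2}{\prod_{k'\ne k}(\lambda_k-\lambda_{k'})}=0 .
\]
The denominators alternate in sign. So all $q(\lambda_k)$ vanish and $p=q=0$, a contradiction.

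Thus $i_a+j_a\le n-1$ for all $a$. Both $i_a$ and $j_a$ run through $0,\dots,n-1$, so equality holds for every $a$. Theorem \ref{th2} gives, for $\En\ge\En_0$,
\[
J(\En,\eps)=\sum_{j=0}^{\lfloor n/2\rfloor-1}\log^+\Big(\eps^{-1}\,\En^{-\frac{H+j}{2n-4j-1-2H}}\Big)+O(1).
\]
At fixed energy the coefficient of $\log(1/\eps)$ is $\lfloor n/2\rfloor$, although the noise term in \eqref{lin} has a nondegenerate $n$-dimensional law.

\subsection*{Neutral terms with a fractional coefficient}
We now show that the exponent $H-\frac12$ in $(\mathcal H.5)$ cannot be lowered. Take $T=1$, $\varphi=0$, $x_1=0$ and no impulses. For $x=(p,q)\in\R^2$ consider
\begin{equation}\label{ex}
\begin{split}
dp(t)&=(-p(t)+u(t))\,dt,\\
d\Big[q(t)-\mu\sum_{k\ge1}\nu_k\,p(t-2^{-k})\Big]&=(p(t)-q(t))\,dt+dB^H(t).
\end{split}
\end{equation}
Here $n-\rho=1$, the pair $(A,B)$ is controllable, and $\Ran B+\Ran\sigma=\R^2$.

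\begin{theorem}\label{th3}
Let $H\in(\frac12,1)$ and $d\in[0,1]$. There is a summable positive sequence $(\nu_k)$ with the following properties for all sufficiently small $\mu>0$. System \eqref{ex} satisfies $(\mathcal H.1)$--$(\mathcal H.4)$, and it satisfies the inequality in $(\mathcal H.5)$ for every $\gamma<H-\frac12$. For each sufficiently large fixed $\En$,
\[
\lim_{\eps\to0}\frac{J(\En,\eps)}{\log(1/\eps)}=\lim_{\eps\to0}\frac{J^*(\En,\eps)}{\log(1/\eps)}=d .
\]
\end{theorem}

\begin{proof}
Step 1: The weights. Take $\tau=1$, so that $r_k=2^{-k}$. For $\ell\ge1$, the $\ell$-th \emph{gap} is the set of integers $k$ with $\ell^2<k\le\ell^2+\lfloor2d\ell\rfloor$. The other nonnegative integers are called \emph{free}. All squares are free. Let $D_k$ be the distance from $k$ to the free integers, and put
\[
\lambda=\frac{2H-1}4,\qquad\nu_k=k\,2^{-2\lambda k-\lambda D_k}.
\]
Since $|D_{k+1}-D_k|\le1$, $D_k\le k$ and $\lambda<\frac14$, we have
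\begin{equation}\label{wt}
r_k+\sum_{i\ge k}\nu_i\le C\nu_k,\qquad\nu_kr_k^{1/2}=k\,2^{-\lambda D_k}r_k^H .
\end{equation}
In particular, the delays shorter than $r$ have total weight $O(r^{H-1/2}\log(2/r))$. This gives the assertion about $\gamma$. We have $f=0$ and $L_g=\mu\sum_k\nu_k$. Take $\mu$ so small that $(\mathcal H.4)$ holds and $L_g\le1/e$. With $\bar g(t)=\mu\sum_k\nu_kp(t-r_k)$,
\begin{equation}\label{q1}
q(1)=\bar g(1)+\int_0^1e^{s-1}(p(s)-\bar g(s))\,ds+Z(1),
\end{equation}
where $Z$ is the tail associated with $z(t)=e^{-t}$.

Step 2: The lower bound. Let $(R,u)$ be admissible. The part of $u$ after $s_k$ changes $p$ only after $s_k$, and by at most $r_k^{1/2}\|u\|_{L^2}$. By \eqref{wt} and \eqref{q1}, it changes $q(1)$ by at most $C\nu_kr_k^{1/2}\|u\|_{L^2}$. In the notation of Proposition \ref{key}, it follows that
\[
e_1(r_k)\le\eps r_k^{-H}+C\sqrt\En\,k\,2^{-\lambda D_k}\qquad(k\ge1).
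\]
Let $k_*=H^{-1}\log(1/\eps)$, with $\eps$ small. Consider the $k\le k_*$ with $D_k\ge3\lambda^{-1}\log k_*$. The sum of $e_1(r_k)$ over these $k$ is at most $C\sqrt\En$. There are $O(\sqrt{k_*})$ gaps below $k_*$, of total length $dk_*+O(\sqrt{k_*})$, and our restriction removes $O(\log k_*)$ integers from each. Hence \eqref{key1} gives, for fixed $\En$,
\[
\MI(R;\beta)\ge Hdk_*-O(\sqrt{k_*}\log k_*)=(d-o(1))\log(1/\eps).
\]

Step 3: Elementary controls. For $k\ge1$, let $p_k$ be the tent function of height $1$ with centre $s_k$ and support $[s_k-r_k/4,\,s_k+r_k/4]$. These supports are disjoint, and the $k$-th lies in $(s_{k-1},s_{k+1})$. The control $\dot p_k+p_k$ produces $p=p_k$, so it leaves $p(1)=0$. By \eqref{q1}, it increases $q(1)$ by at least
\[
\mu\nu_k+(e^{-1}-L_g)\int_0^1p_k(s)\,ds\ge\mu\nu_k .
\]
Let $\psi_k$ be the multiple of this control that increases $q(1)$ by exactly $1$. By \eqref{wt},
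\begin{equation}\label{tent}
\|\psi_k\|_{L^2}\le Ck^{-1}r_k^{-H}\qquad\text{whenever }D_k\le2 .
\end{equation}

Step 4: The upper bound. Since $\|Z(r)\|_2\le Cr^H$, we can choose an integer $\ell_*$ with $\ell_*^2=k_*+O(\sqrt{k_*})$ and $\|Z(r_{\ell_*^2})\|_2\le\eps$. It suffices to cancel the increments $\zeta_k=Z(r_k)-Z(r_{k+1})$ for $0\le k<\ell_*^2$.

For free $k$, we use the control $-\zeta_k\psi_{k+2}$, which requires no advice. For a nonempty gap $a<k\le b$, with $a=\ell^2$ and $\ell<\ell_*$, put $\Sigma_\ell=\sum_{a<k\le b}\zeta_k$. Let $R_\ell$ be $\Sigma_\ell$ rounded to $r_b^H\Z$, and use
\[
-R_\ell\,\psi_a-(\Sigma_\ell-R_\ell)\,\psi_{b+2}.
\]
The variable $\Sigma_\ell$ is known at time $s_{b+1}$, so the only advice needed is $R=(R_\ell)_\ell$. Moreover, $\|R_\ell\|_2\le Cr_a^H$ and $|\Sigma_\ell-R_\ell|\le r_b^H$.

Each $\psi_k$ is used at most three times, only when $D_k\le2$, and with coefficients of norm at most $Cr_k^H$. By \eqref{tent} and the disjointness of the supports, the mean energy is at most $C\sum_kk^{-2}$, uniformly in $\eps$. The terminal state is $(0,Z(r_{\ell_*^2}))$. Finally, Lemma \ref{info}(ii) gives
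\[
\Ent(R)\le\sum_{\ell<\ell_*}(2d\ell H+C)\le Hd\ell_*^2+C\ell_*=(d+o(1))\log(1/\eps).
\]
This completes the proof.
\end{proof}

\end{document}
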